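# A Short Proof of the Implicit Regularization of Adaptive Optimization Algorithms on Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Meng, Chen and Liu (2021) characterized the limit directions of adaptive optimization algorithms on homogeneous neural networks. RMSProp and Adam without momentum select KKT points of the $L^2$ max-margin problem, while AdaGrad selects KKT points of a weighted version of it. We give a short, self-contained proof of this theorem for both the continuous flows and the discrete updates. The proof rescales the parameter by a function of the loss. Euler's identity then says that the objective of the max-margin problem is dissipated at least as fast as the squared stationarity residual. One integration shows that the rescaled parameter is bounded and leads directly to the stationarity of its limit points. The linear interpolation of the discrete iterates satisfies the same inequality, so one argument serves both cases.

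## 1. Introduction

A neural network usually has many parameters that fit its training set, and the optimizer decides which one is learned. For homogeneous networks, Lyu & Li (2020) showed that gradient descent chooses KKT points of the margin maximization problem. Wang et al. (2021) extended this to AdaGrad, RMSProp and Adam without momentum, abbreviated Adam (w/m). These algorithms multiply the gradient coordinatewise by a conditioner $h(t)$.

**The main result** of Wang et al., which we reprove, is the following.

**Theorem 1** (Informal). *Train a homogeneous network $\Phi$ with the exponential or logistic loss, and suppose that the loss becomes small enough to force correct classification. Then every limit point of $w(t)/\|w(t)\|$ has a positive multiple that is a KKT point of*

$$\min\ \tfrac12\|h_\infty^{-1/2}\odot w\|^2\quad\text{subject to}\quad y_i\Phi(w,x_i)\ge1\ \text{ for all } i, \tag{P}$$

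*where $h_\infty=\lim h(t)$ has positive entries. For RMSProp and Adam (w/m) these entries are equal, so (P) is the $L^2$ max-margin problem.*

The original proof constructs a surrogate margin and proves that it has a positive limit. It then introduces a second auxiliary norm, estimates the angle between parameter and gradient, and separately bounds the speed of the direction. It concludes through approximate KKT points and a constraint qualification. The discrete case needs two further margins and a second round of these estimates.

Our **technical contributions** replace these steps as follows.

1. For a network of degree $L$ with loss $\mathcal L$, we put
$$r=\big(\log(1/\mathcal L)-1\big)^{1/L},\qquad u=w/r,\qquad z=dw/dr.$$
The point $u$ is asymptotically feasible for (P), and $z-u$ is its stationarity residual. Euler's identity gives $\langle h^{-1}\odot z,\,z-u\rangle\le0$. Integrating this once controls the size of $u$, the motion of $u$ and the residual together.
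2. This inequality survives multiplication of $h$ by a positive scalar function. A suitable scalar makes the conditioner monotone, so its variation produces no error terms.
3. The term $-1$ in $r$ absorbs the discretization error. The interpolated iterates eventually satisfy the inequality exactly.

Beyond elementary real analysis, we use only the basic properties of Clarke's subdifferential stated in Section 3.

## 2. Related Work

**Implicit Regularization of Gradient Descent.** Soudry et al. (2018) proved margin maximization for linear models. Nacson et al. (2019) and Lyu & Li (2020) treated homogeneous networks, and Ji & Telgarsky (2020) proved directional convergence for definable ones. We take two ideas from Lyu & Li: applying Euler's identity to the logarithm of the loss, and selecting good times in windows on a logarithmic scale. For constant $h$, our energy is essentially a negative power of their smoothed margin. The difference is that we express its dissipation by $z-u$, which is both the residual and the velocity of $u$ with respect to $\log r$. Modifying a margin to absorb errors appears in their discrete analysis and in Cai et al. (2025). Our constant shift is a simple instance of that device.

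**Adaptive Algorithms.** Qian & Qian (2019) analyzed AdaGrad on linear models. Theorem 1, and the reduction of the three algorithms to one class of flows, are due to Wang et al. (2021). Our bound on the accumulated squared gradients is of a kind standard in the analysis of AdaGrad (e.g., Ward et al., 2019). Gronich & Vardi (2026b) obtain a weighted margin problem for an Adam flow with momentum and no stability constant. They assume loss decay and a positive lower bound on the normalized margin, both of which must be proved in our setting.

**Later Proofs of Convergence to KKT Points.** Tsilivis et al. (2025) simplify the proof of margin monotonicity and establish stationarity of limit points directly, for steepest flow in a fixed norm. Gronich & Vardi (2026a, Theorem C.8) show that loss decay, positive margin and alignment imply the KKT conditions for any algorithm. Our Lemma 3 is a version of this last step, and we include its proof. Schechtman & Schreuder (2025) treat nonsmooth stochastic gradient descent by stochastic approximation, assuming semialgebraicity and a normalized margin that stays away from zero. Our argument needs neither assumption.

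## 3. Preliminaries

Let $\{(x_i,y_i)\}_{i=1}^N$ be the training set, and let $\ell(q)$ be $e^{-q}$ or $\log(1+e^{-q})$. For $w\in\mathbb R^p$ define

$$q_i=y_i\Phi(w,x_i),\quad q_{\min}=\min_i q_i,\quad \mathcal L=\sum_i\ell(q_i),\quad \Lambda=\log\frac1{\mathcal L},\quad \pi_i=-\ell'(q_i).$$

Both losses satisfy

$$\mathcal L\le\sum_i e^{-q_i}\le \mathcal Le^{\mathcal L},\qquad e^{-\mathcal L}e^{-q_i}\le\pi_i\le e^{-q_i}. \tag{1}$$

For the exponential loss this is immediate. For the logistic loss, use $\ell(q)\le e^{-q}$, the identity $\pi_i=e^{-\ell(q_i)}e^{-q_i}$, and
$$1+\sum_i e^{-q_i}\le\prod_i(1+e^{-q_i})=e^{\mathcal L}\le1+\mathcal Le^{\mathcal L}.$$
It follows from (1) that

$$\Lambda-\mathcal L\le q_{\min}\le\Lambda+\log N. \tag{2}$$

For a locally Lipschitz function $f$, Clarke's subdifferential $\partial f(w)$ is the convex hull of the limits of gradients at points tending to $w$. It is locally bounded and has closed graph. For $\Psi\in C^1$ and locally Lipschitz $q_i$, it satisfies $\partial\big(\Psi(q_1,\dots,q_N)\big)\subseteq\sum_i(\partial\Psi/\partial q_i)\,\partial q_i$. See Clarke (1983, Propositions 2.1.2 and 2.1.5, Theorem 2.3.9). In particular, every $g\in\partial\mathcal L(w)$ has the form

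$$-g=\sum_i\pi_i\xi_i,\qquad \xi_i\in\partial q_i(w). \tag{3}$$

An *arc* is a locally absolutely continuous curve. A function $f$ *admits a chain rule* if, along every arc and for almost every $t$, we have $\frac{d}{dt}f(w(t))=\langle\xi,\dot w(t)\rangle$ for all $\xi\in\partial f(w(t))$.

### 3.1. Adaptive Algorithms and Their Flows

The discrete updates and the continuous flows are, respectively,

$$w_{k+1}=w_k-\eta_k\,h_k\odot g_k,\qquad g_k\in\partial\mathcal L(w_k), \tag{4}$$

$$\dot w=-h\odot g,\qquad g(t)\in\partial\mathcal L(w(t))\quad\text{a.e.} \tag{5}$$

In (5), $w$ is an arc. In both cases $h=(\varepsilon\mathbf 1+\kappa m)^{-1/2}$ with $\varepsilon>0$. The accumulator $m$ starts from zero and evolves as follows, where $0\le b<1$.

| Algorithm | $m_k-m_{k-1}$ | $\dot m$ | $\kappa(t)$ |
|---|---|---|---|
| AdaGrad | $g_k^2$ | $g^2$ | $1$ |
| RMSProp | $(1-b)(g_k^2-m_{k-1})$ | $(1-b)(g^2-m)$ | $1$ |
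| Adam (w/m) | $(1-b)(g_k^2-m_{k-1})$ | $(1-b)(g^2-m)$ | $(1-b^t)^{-1}$ |

We work under the hypotheses of Wang et al.

**Assumption 1.**

- I (Regularity). Each $q_i$ is locally Lipschitz and admits a chain rule.
- II (Homogeneity). For some $L>0$, we have $q_i(\alpha w)=\alpha^Lq_i(w)$ for all $i$, $w$ and $\alpha>0$.
- III (Separability). $\mathcal L(w(t_0))<\ell(0)$ at some time $t_0$.

By I and (3), $\mathcal L$ also admits a chain rule. Differentiating II in $w$ and in $\alpha$, then taking limits and convex hulls, gives
$$\partial q_i(\alpha w)=\alpha^{L-1}\partial q_i(w),\qquad \langle\xi,w\rangle=Lq_i(w)\quad\text{for }\xi\in\partial q_i(w).$$
The second formula is Euler's identity. With (1) and (3), it yields

$$\langle-g,w\rangle=L\sum_i\pi_iq_i\ge L\,\mathcal Le^{-\mathcal L}q_{\min}\qquad\text{whenever }q_{\min}\ge0. \tag{6}$$

### 3.2. KKT Points

A point $\bar u$ is a *KKT point* of (P) if $q_{\min}(\bar u)\ge1$ and there are $\lambda_i\ge0$ such that

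$$h_\infty^{-1}\odot\bar u\in\sum_i\lambda_i\,\partial q_i(\bar u),\qquad \lambda_i\big(q_i(\bar u)-1\big)=0\ \text{ for all } i.$$

Multiplying $h_\infty$ by a positive scalar does not change the KKT points. A *KKT direction* is a unit vector that is a positive multiple of a KKT point. A *limit direction* is a limit point of $w/\|w\|$ as time tends to infinity.

**Notations.** The product $\odot$, and powers and logarithms of vectors, are coordinatewise. The norm is Euclidean. The letter $c$ denotes positive constants. These and the constants in $O(\cdot)$ may depend on the trajectory but not on time.

## 4. Main Results

Section 4.1 states the result for a general class of flows. Sections 4.2 and 4.3 give the continuous and discrete forms of Theorem 1.

### 4.1. Adaptive Gradient Flow: Definition and Result

**Definition 1.** A conditioner $h:[t_0,\infty)\to(0,\infty)^p$ is *admissible* if $\log h$ has finite total variation. An *adaptive gradient flow* is a solution of (5) with an admissible conditioner.

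An admissible conditioner lies between two positive constants and has a limit $h_\infty$. The flows of Wang et al. are the case in which $h_\infty=\mathbf 1$ and $\log h$ is an arc with integrable derivative. The next statement therefore contains their Theorem 2.

**Theorem 2.** *Under Assumption 1, every limit direction of an adaptive gradient flow is a KKT direction of (P).*

Section 5 gives the complete proof.

**Remark 1.** All the theorems also hold for multi-class classification with cross-entropy (Appendix C).

### 4.2. Results for Adaptive Algorithms: Continuous Case

Since the loss is nonincreasing, we may take $t_0\ge1$.

**Theorem 3.** *Under Assumption 1, the AdaGrad, RMSProp and Adam (w/m) flows have admissible conditioners. For the last two, $h_\infty=\varepsilon^{-1/2}\mathbf 1$.*

The proof is in Appendix A. Combining Theorems 2 and 3 gives Theorems 6 and 7 of Wang et al.

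**Theorem 4.** *Under Assumption 1, every limit direction of the AdaGrad flow is a KKT direction of (P). Every limit direction of the RMSProp or Adam (w/m) flow is a KKT direction of*
$$\min\ \tfrac12\|w\|^2\quad\text{subject to}\quad q_i(w)\ge1\ \text{ for all }i.$$

### 4.3. Results for Adaptive Algorithms: Discrete Case

**Assumption 2.** There are $M,\tilde\eta>0$ such that the following hold for all $k\ge t_0$.

- I (Smoothness). Each $q_i$ is $C^2$ away from the origin, and $\mathcal L$ has an $M$-Lipschitz gradient on the segment $[w_k,w_{k+1}]$.
- II (Learning rate). $\tilde\eta\le\eta_k\le M^{-1}\min_j h_{k,j}^{-1}$.

**Theorem 5.** *Under Assumptions 1 and 2, the conditioners of the discrete updates (4) converge to vectors with positive entries, and the conclusions of Theorem 4 hold for these updates.*

This is Theorem 8 of Wang et al. Appendix B proves it for all three algorithms and both losses.

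### 4.4. Discussions

Assumption 2 states the hypotheses that the original discrete proof uses. The first lemma of that proof assumes that $\mathcal L$ is $M$-smooth and applies the bound in II. We require this smoothness only along the trajectory.

The printed assumption of Wang et al. differs from this. It attaches $M$ to $\Phi$, and it bounds $\eta_k$ by a maximum of three numbers, one of which is $1$. That literal version is insufficient. Take the exponential loss with
$$q_1(\alpha,\beta)=4\alpha^2,\qquad q_2(\alpha,\beta)=12\beta^2-8\alpha^2,$$
and run AdaGrad from $(\frac12,\frac12)$ with $\eta_k=1$ and $\varepsilon=48/e^2$. Initially $\mathcal L=2/e<1$ and $\partial\mathcal L/\partial\alpha=4/e$. The first step sends $\alpha$ to $0$, where it stays. The limit direction $(0,1)$ then has no feasible multiple.

Wang et al. also prove convergence rates, and uniqueness of the limit direction for definable networks. These supplements are not part of Theorem 1, and we neither use nor reprove them.

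## 5. Proof of Theorem 2

We show that the loss vanishes, prove a lemma about rescaled curves, and then read off the KKT conditions.

### 5.1. Convergence of the Empirical Loss

**Lemma 1.** *In the setting of Theorem 2, $\mathcal L\to0$ and $\|w\|\to\infty$. For large $t$,*

$$\langle-g,w\rangle\ge L\,\mathcal L\,\big(\Lambda-\tfrac12\big)>0. \tag{7}$$

*Proof.* We have $-\dot{\mathcal L}=\langle g,h\odot g\rangle\ge c\|g\|^2$. Thus $\int_{t_0}^\infty\|g\|^2<\infty$, and Cauchy–Schwarz gives $\|w(t)\|=O(\sqrt t)$. Since the loss is nonincreasing, $q_{\min}\ge\ell^{-1}(\mathcal L(w(t_0)))>0$.

If $\mathcal L$ had a positive limit, (6) would give $\|g\|\|w\|\ge c$. Then $\|g\|^2\ge c/t$, which is not integrable. So $\mathcal L\to0$. By (2), $q_{\min}\to\infty$, and hence $\|w\|\to\infty$. Finally, (7) follows from (2) and (6), because $e^{-\mathcal L}(\Lambda-\mathcal L)=\Lambda-o(1)$. ∎

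### 5.2. Dissipation Along a Rescaled Curve

The next lemma is the core of the proof. It involves neither the network nor the loss.

**Lemma 2.** *Let $h$ be admissible. Let $w$ and $r>0$ be arcs on $[t_1,\infty)$, with $\dot r>0$ a.e. and $r\to\infty$. Put $u=w/r$ and $z=\dot w/\dot r$, and suppose that*

$$\langle h^{-1}\odot z,\;z-u\rangle\le0\quad\text{a.e.} \tag{8}$$

*Then $u$ is bounded. For each limit point $\bar u$ of $u$, there are times $t_n\to\infty$, outside any prescribed null set, such that $u(t_n)\to\bar u$ and $z(t_n)\to\bar u$.*

*Proof.* Let $V(t)$ be the sum over $j$ of the variations of $\log h_j$ on $[t,\infty)$, and set $a=e^Vh^{-1}$. Each $\log a_j=V-\log h_j$ is nonincreasing, and $a_j\ge c$. Inequality (8) holds with $a$ in place of $h^{-1}$, so

$$c\|z-u\|^2\le\langle a\odot(z-u),z-u\rangle\le-\langle a\odot u,z-u\rangle.$$

Since $du=(z-u)\,d\log r$, integration gives

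$$2c\int_{t_1}^T\|z-u\|^2\,d\log r\ \le\ -\sum_j\int_{t_1}^Ta_j\,d(u_j^2)\ \le\ \langle a,u^2\rangle(t_1)-\langle a,u^2\rangle(T).$$

The last step is integration by parts, using $da_j\le0$. Hence $u$ is bounded and $\int_{t_1}^\infty\|z-u\|^2\,d\log r<\infty$.

Suppose $u(s_n)\to\bar u$ with $s_n\to\infty$. Let $I_n$ be the interval starting at $s_n$ on which $\log r$ increases by $1$. By Cauchy–Schwarz,

$$\delta_n:=\int_{I_n}\|z-u\|\,d\log r\longrightarrow0.$$

The number $\delta_n$ is the mean of $\|z-u\|$ under an absolutely continuous probability measure on $I_n$. So some $t_n\in I_n$ outside the null set has $\|z(t_n)-u(t_n)\|\le\delta_n$. The same number is the length of the curve $u$ on $I_n$, so $\|u(t_n)-u(s_n)\|\le\delta_n$. ∎

### 5.3. Convergence to KKT Points

From now on, $r=(\Lambda-1)^{1/L}$ and $u=w/r$. These are defined once $\mathcal L<1/e$.

**Lemma 3.** *Let $w_n$ be points with $\mathcal L(w_n)\to0$ and $u_n=w_n/r(w_n)\to\bar u$. Suppose that $-c_ng_n\to h_\infty^{-1}\odot\bar u$ for some $c_n>0$ and $g_n\in\partial\mathcal L(w_n)$. Then $\bar u$ is a KKT point of (P).*

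*Proof.* Write $r_n=r(w_n)$. Dividing (2) by $r_n^L$ shows that $q_{\min}(\bar u)=1$. By (3) and homogeneity,

$$-c_ng_n=\sum_i\lambda_{i,n}\xi_{i,n},\qquad \xi_{i,n}\in\partial q_i(u_n),\qquad \lambda_{i,n}=c_nr_n^{L-1}\pi_i(w_n)>0.$$

Taking the inner product with $u_n$ shows that $\sum_i\lambda_{i,n}q_i(u_n)$ converges. As $q_{\min}(u_n)\to1$, the multipliers are bounded. Along a subsequence, $\lambda_{i,n}\to\lambda_i\ge0$ and $\xi_{i,n}\to\xi_i\in\partial q_i(\bar u)$. Therefore $h_\infty^{-1}\odot\bar u=\sum_i\lambda_i\xi_i$.

Choose $j$ with $q_j(\bar u)=1$. If $q_i(\bar u)>1$, then (1) gives

$$\lambda_{i,n}\le\lambda_{j,n}\exp\!\Big(\mathcal L(w_n)-r_n^L\big(q_i(u_n)-q_j(u_n)\big)\Big)\longrightarrow0,$$

so $\lambda_i=0$. ∎

*Proof of Theorem 2.* By Lemma 1, $r\to\infty$. For almost every large $t$ we have $g\ne0$, and the chain rule and (7) give

$$0<\langle-g,\dot w\rangle=-\dot{\mathcal L}=L\,\mathcal L\,(\Lambda-1)\,\frac{\dot r}{r}\le\langle-g,w\rangle\,\frac{\dot r}{r}.$$

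Thus $\dot r>0$ and $\langle-g,z-u\rangle\le0$. Since $h^{-1}\odot z=-g/\dot r$, this is (8).

Take times along which $w/\|w\|$ tends to a given limit direction. By Lemma 2, $u$ is bounded, so it tends to some $\bar u$ along a subsequence. The same lemma provides times $t_n\to\infty$ along which

$$u\to\bar u,\qquad -g/\dot r=h^{-1}\odot z\to h_\infty^{-1}\odot\bar u.$$

By Lemma 3, $\bar u$ is a KKT point. In particular $\bar u\ne0$, and the given limit direction is $\bar u/\|\bar u\|$. ∎

## 6. Conclusion

The limit directions of AdaGrad, RMSProp and Adam (w/m) are determined by inequality (8), which is Euler's identity written in a clock set by the loss. An algorithm enters the argument only through the finite variation and the limit of its conditioner. It would be interesting to find a similar inequality for algorithms with momentum.

## Appendix A. Proof of Theorem 3

Let $G(T)=\int_0^T\|g\|^2$. For all three algorithms, $0\le m_j(t)\le G(t)$ and $\kappa$ is nonincreasing. Hence

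$$\mathcal L(w(t_0))\ge\int_{t_0}^T\langle g,h\odot g\rangle\ge\frac{G(T)-G(t_0)}{\sqrt{\varepsilon+\kappa(t_0)G(T)}},$$

which forces $G$ to be bounded.

For AdaGrad, $m$ is therefore bounded and nondecreasing. For the other two algorithms, integrating $\dot m=(1-b)(g^2-m)$ gives $\int_0^\infty m\le\int_0^\infty g^2$. Thus $m$ and $\dot m$ are integrable, so $m$ has finite variation and tends to $0$.

Finally, $\kappa$ is bounded and monotone on $[t_0,\infty)$, and $s\mapsto\log(\varepsilon+s)$ is Lipschitz on $[0,\infty)$. So $\log h=-\frac12\log(\varepsilon\mathbf 1+\kappa m)$ has finite variation, and $h$ has the stated limit. ∎

## Appendix B. Proof for the Discrete Case

We prove Theorem 5 by checking (8) for the interpolated iterates. A subscript $k$ denotes the value at step $k$. Put $\Delta_k=w_{k+1}-w_k$ and $D_k=\langle-g_k,\Delta_k\rangle$. Assumption 2 and Taylor's formula give

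$$M\|\Delta_k\|\le\|g_k\|,\qquad M\|\Delta_k\|^2\le D_k,\qquad \mathcal L_k-\mathcal L_{k+1}\ge\tfrac12D_k\ge\tfrac{\tilde\eta}2\langle g_k,h_k\odot g_k\rangle. \tag{9}$$

In particular, we may again take $t_0\ge1$.

### B.1. Convergence of Conditioners and Loss

The arguments of Appendix A and Lemma 1 apply with sums in place of integrals. With $G_T=\sum_{k\le T}\|g_k\|^2$, (9) gives

$$\mathcal L_{t_0}\ge\frac{\tilde\eta\,(G_T-G_{t_0})}{2\sqrt{\varepsilon+\kappa(t_0)G_T}},$$

so $\sum\|g_k\|^2<\infty$. For AdaGrad, $m_k$ is bounded and nondecreasing. For the other two algorithms, $\sum m_k\le\sum g_k^2$, so $m_k$ has finite variation and tends to $0$. Thus $h(t)=h_{\lfloor t\rfloor}$ is admissible, with the limit stated in Theorem 3.

By (9) and Cauchy–Schwarz, $\|w_k\|=O(\sqrt k)$. If $\mathcal L_k$ had a positive limit, (6) would give $\|g_k\|^2\ge c/k$, a contradiction. As in Lemma 1, we conclude that $\mathcal L_k\to0$, that $\|w_k\|\to\infty$, and that (7) holds eventually.

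From now on $k$ is large. Then $g_k\ne0$, so $r_{k+1}>r_k$.

### B.2. The Discretization Error

By (7), (9) and the inequality $1-\mathcal L_{k+1}/\mathcal L_k\le\Lambda_{k+1}-\Lambda_k$,

$$\frac{\|\Delta_k\|}{\|w_k\|}\le\frac{\|g_k\|^2}{M\langle-g_k,w_k\rangle}=O\!\left(\frac{\mathcal L_k-\mathcal L_{k+1}}{\mathcal L_k\Lambda_k}\right)=o(\Lambda_{k+1}-\Lambda_k).$$

Summing gives $\log\|w_k\|=o(\Lambda_k)$. By homogeneity, $\nabla q_i$ and $\nabla^2q_i$ are therefore bounded by $e^{o(\Lambda_k)}$ on the unit ball around $w_k$.

Now (1), (3) and (9) give $\|\Delta_k\|\le\mathcal L_ke^{o(\Lambda_k)}$. Hence each $q_i$ varies by $o(1)$ on the segment $[w_k,w_{k+1}]$. By (2), this implies $\Lambda_{k+1}=\Lambda_k+O(1)$, so $r_{k+1}/r_k\to1$.

Since $|\ell'(q)|,|\ell''(q)|\le e^{-q}$, it also follows from (1) that $\|\nabla^2\mathcal L\|\le\mathcal L_ke^{o(\Lambda_k)}=o(1/\Lambda_k)$ on this segment. Taylor's formula and $M\|\Delta_k\|^2\le D_k$ now give

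$$\mathcal L_k-\mathcal L_{k+1}\ge\big(1-o(1/\Lambda_k)\big)D_k\ge\frac{\Lambda_k-1}{\Lambda_k-\frac12}\,D_k. \tag{10}$$

### B.3. Proof of Theorem 5

The function $s\,(\log(1/s)-1)$ increases on $(0,e^{-2})$. Using (10) and then (7), we obtain

$$\frac{r_{k+1}-r_k}{r_k}\ge\log\frac{r_{k+1}}{r_k}=\int_{\mathcal L_{k+1}}^{\mathcal L_k}\frac{ds}{Ls\,(\log(1/s)-1)}\ge\frac{\mathcal L_k-\mathcal L_{k+1}}{L\mathcal L_k(\Lambda_k-1)}\ge\frac{D_k}{\langle-g_k,w_k\rangle}. \tag{11}$$

Interpolate both $w_k$ and $r_k$ linearly, and put $u(t)=w(t)/r(t)$. On $(k,k+1)$, the vector $z=\dot w/\dot r=\Delta_k/(r_{k+1}-r_k)$ is constant, and (11) says that $\langle-g_k,z-u_k\rangle\le0$. The function $r(t)z-w(t)$ has derivative zero on this interval, so

$$r(t)\,\big(z-u(t)\big)=r_k\,(z-u_k). \tag{12}$$

Since $h^{-1}\odot z$ is a positive multiple of $-g_k$, inequality (8) holds throughout the interval.

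Lemma 2 therefore applies. Given a limit direction, pass to a subsequence of the corresponding iterates along which $u_k\to\bar u$. The lemma provides noninteger times $t_n\to\infty$ with $u(t_n)\to\bar u$ and $z(t_n)\to\bar u$.

Put $k_n=\lfloor t_n\rfloor$. By (12) and $r_{k+1}/r_k\to1$, we have $u_{k_n}\to\bar u$. The vectors $h_{k_n}^{-1}\odot z(t_n)$ are positive multiples of $-g_{k_n}$ and tend to $h_\infty^{-1}\odot\bar u$. By Lemma 3, $\bar u$ is a KKT point of (P), and the given limit direction is $\bar u/\|\bar u\|$. ∎

## Appendix C. Multi-class Classification

Suppose that each output $\Phi_j$ satisfies Assumption 1.I–II. Index the constraints by pairs $(i,j)$ with $j\ne y_i$, and put

$$q_{ij}=\Phi_{y_i}(w,x_i)-\Phi_j(w,x_i),\qquad \ell_i=\log\Big(1+\sum_{j\ne y_i}e^{-q_{ij}}\Big),\qquad \mathcal L=\sum_i\ell_i.$$

Separability now means $\mathcal L(w(t_0))<\log2$. Our proofs use the form of the loss in three places, and each carries over.

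1. The weights are $\pi_{ij}=-\partial\mathcal L/\partial q_{ij}=e^{-\ell_i}e^{-q_{ij}}$. So (1)–(3) follow as for the logistic loss, with $N$ replaced by the number of constraints.
2. We have $\mathcal L\ge\log(1+e^{-q_{\min}})$. So $q_{\min}$ stays above a positive constant after $t_0$, as Lemma 1 requires.
3. The second partial derivatives of $\mathcal L$ in the variables $q_{ij}$ are bounded by $\sum_{i,j}e^{-q_{ij}}$, as Appendix B.2 requires.

Theorems 2–5 therefore hold with the constraints $q_{ij}(w)\ge1$. ∎
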